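\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sC}{\mathsf C}
\newcommand{\sU}{\mathsf U}
\newcommand{\sW}{\mathsf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\essinf}{ess\,inf}
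\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Homogenization and Regularity of Stochastic\\ Hamilton--Jacobi--Bellman--Isaacs Equations with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a homogenization theorem for the value functions associated with fully nonlinear backward stochastic Bellman and Isaacs equations with jumps. The random environment is revealed progressively, its Brownian and Poisson noises drive the state, the cost is recursive, and every coefficient may be controlled. We assume that the state coefficients are bounded and super-parabolic, that all coefficients are Lipschitz in space and stationary ergodic in space-time, and that the terminal cost is deterministic, bounded and uniformly continuous. Under diffusive scaling, the value function then converges almost surely and locally uniformly to the viscosity solution of a deterministic uniformly parabolic equation. Neither convexity nor mixing is required. The proof rests on upper and lower estimates for the law of the state given the environment, obtained by optimal transport under a second moment bound on the jumps. The lower estimate is logarithmic, and its classical power-type form is false. Without stationarity, the same estimates give a spatial H\"older bound independent of the Lipschitz constants in space, and $C^{1,\alpha}$ regularity for Lipschitz terminal costs.
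\end{abstract}

\section{Introduction}

When a controlled system evolves in a random environment that is revealed as time passes, its value function is an adapted random field, and the dynamic programming equation becomes a backward stochastic partial differential equation. If the environment varies on much finer scales than the objective, one would like to replace this equation by a deterministic one with constant coefficients. We justify this replacement for super-parabolic systems with jumps.

Stochastic Hamilton--Jacobi--Bellman (HJB) equations go back to Peng \cite{Peng}, and most of their theory concerns well-posedness. Viscosity solutions were introduced by Qiu \cite{Qiu18} and extended to games by Qiu and Zhang \cite{QZ}. For Brownian control problems with random controlled diffusion, Qiu \cite{Qiu26} recently characterized the value function as the unique viscosity solution. Meng, Dong, Shen and Tang \cite{MDST} derived the equation with jumps and recursive cost and proved a verification theorem. Its viscosity solutions are studied by Liang and Meng \cite{LM}, whose model is our starting point. As for regularity, Li, Tang and Ye \cite{LTY} obtained Schauder estimates for Brownian linear equations with random, spatially regular coefficients, and applied them to HJB equations with uncontrolled diffusion.

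Homogenization in nondivergence form has developed separately. Papanicolaou and Varadhan \cite{PV} treated linear equations, and Caffarelli, Souganidis and Wang \cite{CSW} treated fully nonlinear equations by combining an obstacle problem with the subadditive ergodic theorem. Lin \cite{Lin} extended this to space-time media, and Schwab \cite{Schwab} to certain integro-differential equations. See also \cite{KV,JZ} for HJB equations under hyperbolic scaling, and \cite{BI} for a control approach in periodic media. In the random setting, these works solve a deterministic equation for each realization of the medium. In terms of control, the whole future of the medium is known at the start.

A stochastic HJB equation differs in two respects. (i) The controls cannot anticipate the environment, so the equation cannot be solved one realization at a time. This changes the effective operator (Remark~\ref{rem:info}). (ii) The noise that generates the environment also moves the state. The equation therefore contains derivatives and nonlocal differences of the unknown martingale integrands, with rapidly oscillating coefficients. The estimates of Krylov \cite{Krylov} and Krylov--Safonov \cite{KS}, and their versions with jumps \cite{Foondun,Zhang}, control the time that the state spends in a set given in advance. Here the relevant sets are correlated with the noise driving the state. We know of no earlier homogenization theorem for this class of equations.

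We prove three results. Throughout, the state coefficients are bounded and super-parabolic, and the solution of the equation is understood as the value function. We allow a second player, so that the equation need not be convex or concave.
\begin{enumerate}
\item \emph{Homogenization} (Theorem~\ref{thm:hom}). Let the coefficients be Lipschitz in space and stationary ergodic, and let the terminal cost be deterministic, bounded and uniformly continuous. Then the diffusively rescaled value functions converge almost surely and locally uniformly to the solution of a deterministic, local, uniformly parabolic equation. The theorem is qualitative and gives no rate.
\item \emph{Conditional density estimates} (Theorem~\ref{thm:density}). Given the whole environment, the state has a density in $L^{1+1/n}$. The expected measure of the part of a unit cylinder where this density is below $\eta$ is at most $C(\log(1/\eta))^{-2/(3n+2)}$. Here the coefficients are merely predictable. With jumps, no power of $\eta$ can replace the logarithm.
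\item \emph{Regularity} (Theorem~\ref{thm:reg}). For coefficients that are Lipschitz in space, the value function obeys a spatial H\"older estimate before the terminal time that does not involve their Lipschitz constant. If the terminal cost is bounded and Lipschitz, its gradient is H\"older continuous.
\end{enumerate}

To obtain the lower density bound, we follow the Wasserstein distance from the uniform measure to the set of measures lying below a large multiple of the conditional law. Its dissipation is bounded independently of that multiple, and a pigeonhole argument finishes the proof. The saturation property of such projections is due to De Philippis, M\'esz\'aros, Santambrogio and Velichkov \cite{DMSV}. Gains of integrability through Brenier's map appear in Serre \cite{Serre}, and Mooney \cite{Mooney} gave a different covering-free proof of the elliptic Krylov--Safonov theorem. For homogenization we compare two discounted cell problems directly, without subadditivity. Upper and lower measure estimates were also played against each other by Caffarelli and Souganidis \cite{CS}. The last step adapts the method of Barles and Souganidis \cite{BS}.

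Section 2 sets up the model, and Section 3 states the dynamic programming principle (DPP) and the equation. Section 4 proves the density estimates. Regularity is treated in Section 5 and homogenization in Section 6; these two sections are independent of each other. The Appendix contains the proof of the DPP.

\section{Preliminaries and Notation}

\subsection{The Environment and the Driving Noise}

Let $(\Omega^0,\cF,\PP^0)$ be a complete probability space carrying three independent objects: a $\sigma$-algebra $\cA$ of initial information; a two-sided cylindrical Brownian motion $W$ on a separable Hilbert space $\mathsf H$, which may be finite-dimensional; and a Poisson random measure $\mu$ on $\R\times E$ with intensity $dt\,\nu(de)$. Here $E$ is a standard Borel space and $\nu$ is $\sigma$-finite. The compensated measure is denoted by $\tilde\mu$. Let $\cF_t$ be the completed $\sigma$-algebra generated by $\cA$ and the increments of $W$ and $\mu$ up to time $t$, and assume $\cF=\bigvee_t\cF_t$. We call $\cF$ the \emph{environment}.

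Let $B$ be the canonical two-sided $d$-dimensional Brownian motion on Wiener space $(\Omega^1,\PP^1)$. We work on $\Omega^0\times\Omega^1$ with $\PP=\PP^0\otimes\PP^1$. Let $\cG_t$ be the completed $\sigma$-algebra generated by $\cF_t$ and the increments of $B$ up to time $t$, and write $\E_t=\E[\,\cdot\mid\cG_t]$. Put $\cH=\mathsf H\times\R^d\times L^2(\nu)$. For an $\cH$-valued predictable process $\zeta=(z,\bar z,k)$, we abbreviate
\[
\int\zeta\,dN=\int z\,dW+\int\bar z\,dB+\int\!\!\int_E k(e)\,\tilde\mu(dt,de).
\]
We regard $\Sigma=(\sigma,\theta,g)\in\cH^n$ as an operator from $\cH$ to $\R^n$. Thus $|\Sigma|^2=|\sigma|^2+|\theta|^2+\|g\|_\nu^2$ and $\Sigma^\top p=(\sigma^\top p,\theta^\top p,p\cdot g)$, where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

\subsection{The State Equation and the Recursive Cost}

Let $U=U_1\times U_2$ be a product of compact metric spaces. A control is a $(\cG_t)$-predictable $U$-valued process $u=(u_1,u_2)$. For $t\le s$, $\xi\in L^2(\cG_t;\R^n)$ and $\Xi\in L^2(\cG_s)$, consider
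\begin{equation}\label{eq:system}
\begin{cases}
dX_r=b(r,X_r,u_r)\,dr+\Sigma(r,X_{r-},u_r)\,dN_r, & X_t=\xi,\\
-dY_r=f(r,X_r,u_r,Y_r,\zeta_r)\,dr-\zeta_r\,dN_r, & Y_s=\Xi.
\end{cases}
\end{equation}
The backward semigroup is $G^{\xi,u}_{t,s}[\Xi]:=Y_t$.

\begin{assumption}\label{as:main}
The coefficients $b$, $\Sigma=(\sigma,\theta,g)$ and $f$ are $(\cF_t)$-predictable, and continuous in $u$ with values in $\R^n$, $\cH^n$ and $\R$. There are constants $\delta,\Lambda,L>0$ such that:
\begin{enumerate}
\item[(i)] $|b|\le\Lambda$, $|\Sigma|^2\le\Lambda$, and $\theta\theta^\top\ge\delta I$ (super-parabolicity).
\item[(ii)] $|f(t,x,u,0,0)|\le\Lambda$, $f$ is $\Lambda$-Lipschitz in $y$ and in $\zeta=(z,\bar z,k)$, and $f$ is nondecreasing in $k$ for the pointwise order of $L^2(\nu)$.
\item[(iii)] $b$, $\Sigma$ and $f$ are $L$-Lipschitz in $x$.
\end{enumerate}
\end{assumption}

Condition (ii) allows the dependence on $k$ used in \cite{MDST,LM}, which is through $\int kl\,d\nu$ with $0\le l\in L^2(\nu)$. The map $x\mapsto x+g$ need not be invertible.

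\begin{definition}
A process $X_r=X_t+\int_t^r b\,dr'+\int_t^r\Sigma\,dN$ with $X_t\in L^2(\cG_t)$ is \emph{admissible} if $b$ and $\Sigma$ are $(\cG_r)$-predictable processes satisfying Assumption~\ref{as:main}(i).
\end{definition}

Admissible processes satisfy $\E_t|X_s-X_t|^2\le C(s-t)$ for $s-t\le1$, and they can be concatenated. For $0<r\le1$, the process $(X_{t+r^2\cdot}-X_t)/r$ is admissible for the rescaled noise, with the same $\delta$ and $\Lambda$. Indeed, $\nu$ becomes $r^2\nu$ and $g$ becomes $g/r$. If $b=0$, this holds for all $r>0$.

\subsection{The Value Function}

Let $\cC_s$ be the set of $\cF_s\otimes\mathcal B(\R^n)$-measurable fields that have a deterministic bound and a deterministic modulus of continuity in $x$. Moduli are taken concave. A \emph{strategy} on $[t,s]$ is a map $\beta$ from $U_2$-valued to $U_1$-valued controls such that, whenever two controls agree a.e.\ up to a stopping time, so do their images. For $\Phi\in\cC_s$, define the payoff $J(t,\xi;u)=G^{\xi,u}_{t,s}[\Phi(X_s)]$ and the value
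\begin{equation}\label{eq:value}
P_{t,s}\Phi(x)=\essinf_\beta\,\esssup_{u_2}\,J\big(t,x;(\beta(u_2),u_2)\big).
\end{equation}
The \emph{value function} with terminal cost $h\in\cC_T$ is $V(t,\cdot)=P_{t,T}h$. When $U_2$ is a single point, this is the recursive control problem of \cite{MDST,LM} with Brownian motion $(W,B)$.

\section{Dynamic Programming and the Stochastic Equation}

\subsection{Preliminary Estimates}

We use the $L^2$ theory of backward equations with jumps \cite{BBP}. Suppose that $(Y,\zeta)$ solves the backward equation in \eqref{eq:system}, and that $(Y',\zeta')$ solves one with a driver process $f'_r$ and terminal value $\Xi'$. On bounded time intervals,
\begin{equation}\label{eq:stab}
\E_t\Big[\sup_r|Y_r-Y'_r|^2+\int_t^s|\zeta-\zeta'|^2dr\Big]
\le C\,\E_t\Big[|\Xi-\Xi'|^2+\Big(\int_t^s|f(r,X_r,u_r,Y'_r,\zeta'_r)-f'_r|\,dr\Big)^2\Big].
\end{equation}
Taking $(Y',\zeta')=0$ and using the Cauchy--Schwarz inequality gives
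\begin{equation}\label{eq:short}
\big|G^{\xi,u}_{t,s}[\Xi]-\E_t\Xi\big|\le C(1+\|\Xi\|_\infty)\sqrt{s-t},\qquad s-t\le1 .
\end{equation}
The constants do not depend on $L$ or $\nu$. By Assumption~\ref{as:main}(ii),
\begin{equation}\label{eq:onesided}
f(\cdot,y,\zeta)-f(\cdot,y',\zeta')\le\Lambda\big(|y-y'|+|z-z'|+|\bar z-\bar z'|+\|(k-k')^+\|_\nu\big).
\end{equation}
The right side can be written as a linear form in $(y-y',\zeta-\zeta')$ with bounded coefficients and a nonnegative jump kernel. The associated stochastic exponential is positive and square integrable. The comparison theorem therefore holds, by the linearization argument of \cite{Royer}.

\subsection{Dynamic Programming Principle}

\begin{proposition}\label{prop:dpp}
Let Assumption~\ref{as:main} hold, and let $\Phi,\Psi\in\cC_s$.
\begin{enumerate}
\item[(i)] $P_{t,s}\Phi$ has a version in $\cC_t$, and $P_{t,s}\Phi(\xi)$ is the value of the game started from $\xi\in L^2(\cG_t)$. Moreover,
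\[
\|P_{t,s}\Phi\|_\infty\le e^{\Lambda(s-t)}(1+\|\Phi\|_\infty),\qquad
\|P_{t,s}\Phi-P_{t,s}\Psi\|_\infty\le e^{\Lambda(s-t)}\|\Phi-\Psi\|_\infty,
\]
and $\Lip(P_{t,s}\Phi)\le C(1+\Lip\Phi)$, where $C$ depends on $\Lambda$, $L$ and an upper bound for $s-t$.
\item[(ii)] $P_{t,r}P_{r,s}=P_{t,s}$ for $t\le r\le s$.
\item[(iii)] Let $J,J'$ be the payoffs of two games on $[t,s]$, whose coefficients and initial and terminal data may differ. Let $v,v'$ be their values. For each $\eta>0$ there are controls $u^\pm$ with
\[
J(u^-)-J'(u^-)-\eta\le v-v'\le J(u^+)-J'(u^+)+\eta\quad\text{a.s.}
\]
\item[(iv)] If $\Phi$ has modulus $\varpi$ and $s-t\le1$, then every admissible $X$ satisfies
\[
|P_{t,s}\Phi(X_t)-\E_t\Phi(X_s)|\le C(1+\|\Phi\|_\infty)\sqrt{s-t}+2\varpi(C\sqrt{s-t}),\qquad C=C(\Lambda).
\]
\end{enumerate}
\end{proposition}

The proof follows Buckdahn and Li \cite{BL} and is given in the Appendix.

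\subsection{The Stochastic HJB--Isaacs Equation with Jumps}

Formally, (ii) and the It\^o--Wentzell formula show that $V$, together with its martingale integrands $Z$ and $K$, solves
\begin{equation}\label{eq:HJBI}
\begin{aligned}
-dV=\sup_{u_2}\inf_{u_1}\Big\{&\tfrac12\tr\big((\sigma\sigma^\top+\theta\theta^\top)D^2V\big)+\tr(\sigma DZ)+b\cdot DV
+\int_E\big[I_V-g\cdot DV+I_K\big]\,\nu(de)\\
&+f\big(t,x,u,V,(Z+\sigma^\top DV,\ \theta^\top DV,\ K+I_V+I_K)\big)\Big\}dt-Z\,dW-\int_EK\,\tilde\mu(dt,de),
\end{aligned}
\end{equation}
with $V(T)=h$ and $I_\phi=\phi(x+g)-\phi(x)$. For one player this is the equation of \cite{MDST,LM}. All our statements concern the value function, and their proofs do not use any other notion of solution of \eqref{eq:HJBI}.

\section{Conditional Density Estimates}

In this section $C$ depends only on $n$, $\delta$ and $\Lambda$. Let
\[
\mathsf D=(-\tfrac12,\tfrac12)^n,\qquad m=\one_{\mathsf D}\,dx,\qquad q=1+\frac1n,\qquad\gamma=\frac2{3n+2}.
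\]
We identify absolutely continuous measures with their densities.

\begin{theorem}\label{thm:density}
Let $X$ be admissible on $[0,1]$ with $X_0=0$, and let $\rho_t$ be the conditional law of $X_t$ given $\cJ:=\cF\vee\cG_0$. Then $\rho_t$ is absolutely continuous for a.e.\ $(t,\omega)$, and a.s.
\begin{align}
\E_0\int_0^1\!\!\int_{\R^n}\rho_t^{\,q}\,dx\,dt&\le C,\label{eq:upper}\\
\E_0\int_0^1\big|\{x\in\mathsf D:\rho_t(x)<\eta\}\big|\,dt&\le C\big(\log(1/\eta)\big)^{-\gamma},\qquad0<\eta<1.\label{eq:lower}
\end{align}
\end{theorem}

The proof uses two properties of $\cJ$, valid for $t\ge0$:
\begin{enumerate}
\item[(J1)] If $\Xi$ is $\cG_t$-measurable and integrable, then $\E[\Xi\mid\cJ]$ is $\cG_t$-measurable.
\item[(J2)] The increments of $B$ after time $t$ are independent of $\cG_t\vee\cJ$.
\end{enumerate}
These properties, and admissibility, persist under $\PP(\cdot\mid A)$ for $A\in\cG_0$. It is thus enough to prove the theorem with $\E$ in place of $\E_0$.

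\subsection{A Dissipation Inequality}

For a probability measure $\pi$ with finite second moment, let $\sW(\pi)$ be its squared quadratic Wasserstein distance to $m$. Let $\sC(\pi)$ be the maximum of $\int x\cdot x'\,d\Pi$ over couplings $\Pi$ of $\pi$ and $m$. Then
\begin{equation}\label{eq:WC}
\sW(\pi)=\int|x|^2d\pi+\int|x|^2dm-2\sC(\pi),
\end{equation}
and $\sC$ is Lipschitz for the $1$-Wasserstein distance. Put $\sU(\pi)=\int\pi^q\,dx$ if $\pi$ is absolutely continuous, and $\sU(\pi)=\infty$ otherwise. The functional $\sU$ is lower semicontinuous under weak convergence.

We recall the theorems of Brenier \cite{Brenier} and McCann \cite{McCann}. Since $m$ is absolutely continuous, the optimal coupling is unique and is induced by a map defined on $\mathsf D$. If $\pi$ is also absolutely continuous, this coupling is $(\mathrm{id},D\psi_\pi)_\#\pi$ for a convex function $\psi_\pi$, whose Alexandrov Hessian satisfies $\det D^2\psi_\pi=\pi$ at $\pi$-a.e.\ point. By uniqueness the coupling depends continuously on $\pi$, so $D\psi_\pi(x)$ can be chosen jointly Borel in $(\pi,x)$.

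Let $\Theta=\{\vartheta\in\R^{n\times d}:|\vartheta|^2\le\Lambda,\ \vartheta\vartheta^\top\ge\delta I\}$.

\begin{lemma}\label{lem:gauss}
Let $(\xi,\vartheta)$ be a square integrable random element of $\R^n\times\Theta$, independent of a Brownian motion $B'$. Let $\pi_r$ be the law of $\xi+\vartheta B'_r$. Then
\[
\sC(\pi_s)-\sC(\pi_0)\ge\frac{n\delta}2\int_0^s\sU(\pi_r)\,dr .
\]
\end{lemma}

\begin{proof}
Fix $r>0$. The density $\pi_r$ is positive, so $\psi=\psi_{\pi_r}$ is finite on $\R^n$. It is Lipschitz because $D\psi\in\overline{\mathsf D}$ a.e. Young's inequality gives $\sC(\pi)\le\int\psi\,d\pi+\int\psi^*dm$ for every $\pi$, with equality for $\pi=\pi_r$. Hence, with $\phi(r')=\int\psi\,d\pi_{r'}$,
\[
\sC(\pi_r)-\sC(\pi_{r'})\ge\phi(r)-\phi(r'),\qquad0\le r'<r .
\]
By Jensen's inequality $\phi$ is nondecreasing. Therefore $r\mapsto\sC(\pi_r)$ is nondecreasing, and its derivative at $r$, when it exists, is at least $\phi'(r)$.

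Let $p_r$ be the Gaussian density with mean $\xi$ and covariance $r\vartheta\vartheta^\top$. The distributional Hessian of $\psi$ is a nonnegative matrix measure that dominates its absolutely continuous part. Since $\psi$ is Lipschitz, we may differentiate under the expectation, and we find
\[
\phi'(r)=\frac12\,\E\int p_r(x)\tr\big(\vartheta\vartheta^\top D^2\psi(dx)\big)
\ge\frac\delta2\int\pi_r\tr D^2\psi\,dx
\ge\frac{n\delta}2\int\pi_r(\det D^2\psi)^{1/n}dx=\frac{n\delta}2\,\sU(\pi_r).
\]
The increment of a nondecreasing function dominates the integral of its derivative.
\end{proof}

The next inequality applies to every bounded reweighting of the state process.

\begin{lemma}\label{lem:diss}
Let $X$ be admissible and $0\le t<s\le1$. Let $a\ge0$ be bounded and $\cG_t$-measurable, with $\E[a\mid\cJ]=1$. For a random vector $\xi$, let $[\xi]$ denote its conditional law given $\cJ$ under $a\,d\PP$. Then
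\begin{equation}\label{eq:diss}
\E\sW([X_s])+n\delta\int_t^s\E\sU([X_r])\,dr\le\E\sW([X_t])+C\big(1+\E\sW([X_t])\big)(s-t).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\Theta$-valued predictable step processes $\theta^j\to\theta$ in $L^2(dr\otimes d\PP)$, on deterministic partitions of $[t,s]$ with mesh tending to zero. They are obtained by composing any step approximation with a Borel nearest-point projection onto $\Theta$. Put $X^j=X+\int_t^\cdot(\theta^j-\theta)\,dB$. On an interval $(t_i,t_{i+1}]$ of the partition, where $\theta^j=\vartheta$ is $\cG_{t_i}$-measurable, set
\[
\tilde X^j_r=X^j_{t_i}+\vartheta(B_r-B_{t_i}).
\]
By (J2), Lemma~\ref{lem:gauss} applies under $a\,d\PP$ conditionally on $\cJ$. With $\tilde\pi=[\tilde X^j_{t_{i+1}}]$, it gives
\begin{equation}\label{eq:d1}
\sC(\tilde\pi)\ge\sC([X^j_{t_i}])+\frac{n\delta}2\int_{t_i}^{t_{i+1}}\sU([\tilde X^j_r])\,dr .
\end{equation}

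The measure $\tilde\pi$ is a function of the conditional law of $(X^j_{t_i},\vartheta)$, so it is $\cG_{t_i}$-measurable by (J1). Let $\xi'=D\psi_{\tilde\pi}(\tilde X^j_{t_{i+1}})$. Then $[\xi']=m$, and $a\xi'$ is bounded and measurable with respect to $\cG_{t_i}\vee\sigma(B_{t_{i+1}}-B_{t_i})$. By It\^o's representation theorem, $a\xi'$ is a $\cG_{t_i}$-measurable variable plus a stochastic integral against $B$ alone. It is therefore orthogonal to the integrals against $W$ and $\tilde\mu$ in
\[
X^j_{t_{i+1}}-\tilde X^j_{t_{i+1}}=\int_{t_i}^{t_{i+1}}b\,dr+\int_{t_i}^{t_{i+1}}\sigma\,dW+\int_{t_i}^{t_{i+1}}\!\!\int_Eg\,d\tilde\mu .
\]
Using $(X^j_{t_{i+1}},\xi')$ as a coupling, we obtain
\begin{equation}\label{eq:d2}
\E\sC([X^j_{t_{i+1}}])\ge\E[a\,X^j_{t_{i+1}}\cdot\xi']\ge\E\sC(\tilde\pi)-C(t_{i+1}-t_i).
\end{equation}

Combine \eqref{eq:d1} with \eqref{eq:d2} and sum over $i$. For each $r$, both $X^j_r$ and $\tilde X^j_r$ tend to $X_r$ in $L^1$. As $a$ is bounded, their conditional laws converge in expected $1$-Wasserstein distance. Lower semicontinuity and Fatou's lemma yield
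\[
\E\sC([X_s])\ge\E\sC([X_t])+\frac{n\delta}2\int_t^s\E\sU([X_r])\,dr-C(s-t).
\]
Finally, $\E_t|X_s|^2-|X_t|^2\le C(1+|X_t|)(s-t)$ and $\E[a|X_t|]\le C(1+\E\sW([X_t]))$. Now \eqref{eq:diss} follows from \eqref{eq:WC}.
\end{proof}

\subsection{Projection under a Density Constraint}

The following lemma is essentially in \cite{DMSV}. We include a proof for completeness.

\begin{lemma}\label{lem:proj}
Let $M\ge1$, and let $\rho$ be a probability measure with finite second moment. Then $\sW$ has a unique minimizer $\pi$ among probability measures $\pi\le M\rho$, and $\pi$ is a Borel function of $\rho$. If $\rho$ is absolutely continuous, then $\pi=m$ a.e.\ on $\{\pi<M\rho\}$.
\end{lemma}

\begin{proof}
The constraint set is convex and compact for the quadratic Wasserstein distance, so a minimizer exists. The average of the optimal couplings of two minimizers is again optimal. It is thus induced by a map on $\mathsf D$, and the two minimizers coincide. Reweighting an optimal coupling of $\rho$ and $\rho'$ by $d\pi/d\rho$ shows that the square root of the minimum is $\sqrt M$-Lipschitz in $\rho$. Hence $\rho\mapsto\pi$ has a closed graph and is Borel.

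Let $\Pi(dx,dx')$ be the optimal coupling of $\pi$ and $m$, and let $S$ be the support of $M\rho-\pi$. On the support of $\Pi$ we have
\begin{equation}\label{eq:nearest}
|x-x'|\le\operatorname{dist}(x',S).
\end{equation}
Otherwise a small part of the mass near $x$ could be moved to unused capacity closer to $x'$, which would lower the cost.

Let $\rho$ be absolutely continuous and $I=\{\pi<M\rho\}$. Almost every point of $I$ is a Lebesgue density point of the closed set $S$. If $x'$ is such a point, \eqref{eq:nearest} gives $x=x'$. If $x$ is such a point and $x\ne x'$, then the open ball with center $x'$ and radius $|x-x'|$ misses $S$ and has density $1/2$ at $x$, which is impossible. Both marginals of $\Pi$ are absolutely continuous. Hence, on $(I\times\R^n)\cup(\R^n\times I)$, the coupling is carried by the diagonal, and $\pi=m$ on $I$.
\end{proof}

\subsection{Proof of the Density Estimates}

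\begin{proof}[Proof of Theorem~\ref{thm:density}]
Lemma~\ref{lem:diss} with $a=1$, $t=0$ and $s=1$ gives absolute continuity and \eqref{eq:upper}. Write $\langle\phi\rangle=\E\int_0^1\int\phi\,dx\,dt$.

\textbf{Step 1: A bound independent of the constraint.}
Let $\pi^M_t$ be the minimizer of Lemma~\ref{lem:proj} for $\rho_t$, and put $c(t)=\E\sW(\pi^M_t)$. Then $0\le c(t)\le\E\sW(\rho_t)\le C$. Fix $t$ and apply Lemma~\ref{lem:diss} with
\[
a=\frac{d\pi^M_t}{d\rho_t}(X_t)\le M .
\]
This weight is $\cG_t$-measurable by (J1). We have $[X_t]=\pi^M_t$, and $[X_s]\le M\rho_s$ for $s>t$. Thus $[X_s]$ is a competitor at time $s$, and
\[
c(s)+n\delta\int_t^s\E\sU([X_r])\,dr\le c(t)+C(s-t).
\]
In particular, $c(t)-Ct$ is nonincreasing. As $r\downarrow t$, lower semicontinuity gives $\liminf\E\sU([X_r])\ge\E\sU(\pi^M_t)$. Hence $n\delta\,\E\sU(\pi^M_t)\le C-c'(t)$ for a.e.\ $t$. Integrating this inequality, and using $c\le C$ for the second moment, we obtain
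\begin{equation}\label{eq:uniformM}
\langle(\pi^M)^q\rangle+\langle|x|^2\pi^M\rangle\le C\qquad\text{for all }M\ge1 .
\end{equation}

\textbf{Step 2: Averaging over the constraints.}
The measures $\pi^M_t$ and $m$ have equal mass. By Lemma~\ref{lem:proj}, $\pi^M=M\rho$ wherever $\pi^M>m$. Therefore, for $A,R\ge1$, \eqref{eq:uniformM} gives
\begin{align*}
\langle(m-M\rho)^+\rangle&\le\langle(m-\pi^M)^+\rangle=\langle(\pi^M-m)^+\rangle\le\langle\pi^M\one_{\{\pi^M=M\rho\}}\rangle\\
&\le CA^{-1/n}+CR^{-2}+\langle M\rho\,\one_{\{M\rho\le A,\ |x|\le R\}}\rangle .
\end{align*}
The left side is nonincreasing in $M$, and $\sum_j2^j\rho\,\one_{\{2^j\rho\le A\}}\le2A$ pointwise. Averaging over $M=2,4,\dots,2^l$ yields
\[
\langle(m-2^l\rho)^+\rangle\le C\big(A^{-1/n}+R^{-2}+AR^n/l\big).
\]
With $A=l^{n\gamma}$ and $R=l^{\gamma/2}$, the right side is $Cl^{-\gamma}$. Since $(m-2^l\rho)^+\ge\frac12$ on $\mathsf D\cap\{\rho<2^{-l-1}\}$, this proves \eqref{eq:lower}.
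\end{proof}

\begin{remark}[Jumps rule out a power bound]
Take $d=n$ and $\nu(E)=1$, and let $t_*$ be the first positive jump time. Put $R=\sqrt n+1$, fix $x_*$ with $|x_*|=2R$, and set
\[
X_t=B_t+x_*\one_{\{t\ge t_*\}}\one_{\{|B_{t_*}|<R\}} .
\]
This process is admissible with $\delta=1$ and $\Lambda=n+4R^2$, and $\operatorname{dist}(X_{t_*},\mathsf D)\ge1$. The time $t_*$ is $\cJ$-measurable, so $\rho_t\le Ce^{-1/(4(t-t_*))}$ on $\mathsf D$ for $t>t_*$. The left side of \eqref{eq:lower} is thus at least $c/\log(1/\eta)$ for small $\eta$. We do not claim that the exponent $\gamma$ is optimal.
\end{remark}

\section{Regularity of the Value Function}

Write $[\,\cdot\,]_\alpha$ for the $\alpha$-H\"older seminorm on $\R^n$.

\begin{theorem}\label{thm:reg}
Let Assumption~\ref{as:main} hold, $h\in\cC_T$ and $0\le t<T$. There is $\alpha=\alpha(n,\delta,\Lambda)\in(0,1)$ such that the following hold a.s.
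\begin{enumerate}
\item[(i)] $[V(t)]_\alpha\le C(1+\|h\|_\infty)(T-t)^{-\alpha/2}$, where $C=C(n,\delta,\Lambda,T)$.
\item[(ii)] If $h$ has a deterministic Lipschitz constant, then $V(t)\in C^1(\R^n)$ and $[DV(t)]_{\alpha/(2+\alpha)}\le C'(T-t)^{-\alpha/2}$. Here $C'$ depends also on $L$, $\|h\|_\infty$ and $\Lip h$.
\end{enumerate}
\end{theorem}

Let $\cE^\pm_{t,s}$ be the backward semigroups with generators $\pm\Lambda(1+|y|+|z|+|\bar z|+\|k^\pm\|_\nu)$. These generators are Lipschitz and nondecreasing in $k$, so comparison and \eqref{eq:short} apply to them.

\begin{lemma}\label{lem:holder}
Let $w(t)\in\cC_t$, $t_0\le t\le t_1$, have a common modulus and a common bound $\Gamma$. Suppose that for all $t<s$, $\xi\in L^2(\cG_t)$ and $\eta>0$ there are admissible processes $X^\pm$ starting from $(t,\xi)$ with
\begin{equation}\label{eq:extremal}
\cE^-_{t,s}[w(s,X^-_s)]-\eta\le w(t,\xi)\le\cE^+_{t,s}[w(s,X^+_s)]+\eta .
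\end{equation}
Then $[w(t)]_\alpha\le C(1+\Gamma)d_t^{-\alpha}$ a.s., where $d_t=\min(1,\sqrt{t_1-t})$, and $\alpha$ and $C$ depend only on $n,\delta,\Lambda$.
\end{lemma}

\begin{proof}
\textbf{Step 1: One process for all times.}
Given $t$, $x$, $r\le d_t$ and $\eta>0$, we claim that there are admissible $X^\pm$ starting from $(t,x)$ with
\begin{equation}\label{eq:mean}
\pm\big(w(t,x)-\E_tw(s,X^\pm_s)\big)\le C(1+\Gamma)r+\eta\qquad\text{for every }s\in[t,t+r^2].
\end{equation}
Concatenate the processes in \eqref{eq:extremal} along a partition $(s_i)$, with errors of small total size. Comparison, the semigroup property of $\cE^\pm$ and \eqref{eq:short} give \eqref{eq:mean}, with $\eta/2$, at the partition points. For $s\in[s_i,s_{i+1}]$, apply \eqref{eq:extremal} and \eqref{eq:short} on $[s_i,s]$ and use the common modulus. This gives $|w(s_i,X^\pm_{s_i})-\E_{s_i}w(s,X^\pm_s)|\le\eta/2$ when the mesh is small, and proves the claim.

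\textbf{Step 2: Contraction.}
Fix $r_0>0$, and let $A<\infty$ be the least constant such that
\[
|w(t,x)-w(t,x')|\le A\,d_t^{-\alpha}(|x-x'|+r_0)^\alpha\quad\text{a.s., for all }t<t_1\text{ and }x,x' .
\]
Fix $t,x,x'$, and put $\varrho=|x-x'|+r_0$ and $r=2\sqrt n\,\varrho$. If $r>d_t/2$, this inequality holds with $C\Gamma$ in place of $A$.

Otherwise take $X^+$ from $x$ and $X^-$ from $x'$ as in Step 1. Let $\rho^\pm_s$ be their conditional laws given $\cF\vee\cG_t$, and let $o_s$ be the mass of $\rho^+_s\wedge\rho^-_s$. The cubes $x+r\mathsf D$ and $x'+r\mathsf D$ share at least half of their volume. Rescale and apply \eqref{eq:lower} to both processes, at a level $\eta_0$ for which its right side is at most $1/8$. This gives
\[
r^{-2}\,\E_t\int_t^{t+r^2}o_s\,ds\ge c_0:=\eta_0/4 .
\]
For $s\le t+r^2$ we have $d_s\ge d_t/2$. A coupling of $\rho^\pm_s$ that leaves their common part in place, together with H\"older's inequality, shows that
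\[
\int w(s)\,d(\rho^+_s-\rho^-_s)\le A\Big(\frac2{d_t}\Big)^\alpha(1-o_s)^{1-\alpha}
\Big(\varrho+\int|\cdot-x|\,d\rho^+_s+\int|\cdot-x'|\,d\rho^-_s\Big)^\alpha .
\]
Insert this in \eqref{eq:mean}, average over $s$, use H\"older's inequality again, and let $\eta\to0$. We obtain
\[
w(t,x)-w(t,x')\le\big(C(1+\Gamma)+C^\alpha(1-c_0)^{1-\alpha}A\big)\,d_t^{-\alpha}\varrho^\alpha ,
\]
with $C$ independent of $\alpha\in(0,1)$. Choose $\alpha$ so that $C^\alpha(1-c_0)^{1-\alpha}\le1-c_0/2$. Then $A\le C(1+\Gamma)$ uniformly in $r_0$, and we let $r_0\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\textbf{Part (i).} By Proposition~\ref{prop:dpp}(i) and uniform approximation of $h$ by Lipschitz fields, the $V(t)$ have a common bound and modulus. Apply Proposition~\ref{prop:dpp}(ii) and (iii) with $J'=0$. Since $\cE^-\le G\le\cE^+$ by comparison, $V$ satisfies \eqref{eq:extremal}, and Lemma~\ref{lem:holder} applies.

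\textbf{Part (ii).} Now $V$ is uniformly Lipschitz. Fix $x_0$ and $0<R\le d_t=\min(1,\sqrt{T-t})$. Let $V^0$ be the value on $[t,t+R^2]$ of the game with terminal cost $V(t+R^2)$ and with $b,\Sigma,f$ frozen at $x=x_0$. For a common control and an initial point within distance $R$ of $x_0$, the two states satisfy $\E_t|X^0_s-x_0|^2\le CR^2$, and hence $\E_t|X_s-X^0_s|^2\le CR^4$ by Gronwall's lemma. By \eqref{eq:stab} and the DPP,
\[
|V(t,x)-V^0(t,x)|\le CR^2\qquad\text{for }|x-x_0|\le R .
\]

Let $|a|=r>0$ and $w=(V^0(\cdot,\cdot+a)-V^0)/r$, so that $|w|\le C$. In the frozen game, trajectories from $\xi+a$ and $\xi$ with the same control differ by $a$ and have the same generator. Proposition~\ref{prop:dpp}(iii), \eqref{eq:onesided} and comparison show that $w$ satisfies \eqref{eq:extremal}. Lemma~\ref{lem:holder} now gives
\[
|V(t,x_0+a)+V(t,x_0-a)-2V(t,x_0)|\le C\big(r^{1+\alpha}R^{-\alpha}+R^2\big)
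\]
for $r\le R$. For $r>R$ the same inequality follows from the Lipschitz bound. For $r\le1$, choose $R=d_t\,r^{(1+\alpha)/(2+\alpha)}$. The second difference is then at most $Cd_t^{-\alpha}r^{1+\alpha'}$, with $\alpha'=\alpha/(2+\alpha)$, and this is also true for $r>1$. A bounded continuous function with such second differences lies in $C^{1,\alpha'}$, with the corresponding bound \cite[Chapter V]{Stein}.
\end{proof}

\section{Homogenization}

\subsection{Stationary Environments and the Main Theorem}

\begin{assumption}\label{as:erg}
There is a jointly measurable, measure preserving and ergodic action $(\tau_{s,x'})$ of $\R\times\R^n$ on $\Omega^0$ that preserves $\cA$. We let $\tau_{s,x'}$ act on $\Omega^1$ by shifting the increments of $B$ by $s$. For each $x'$ there is an orthogonal operator $O_{x'}$ on $\cH$, which is the product of an orthogonal operator on $\mathsf H$, the identity of $\R^d$, and composition with a $\nu$-preserving automorphism of $E$. With $\tau=\tau_{s,x'}$ and $O=O_{x'}$, for all $\zeta\in\cH$ and all values of the other arguments,
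\begin{gather*}
\Big(\int_t^{t'}\zeta\,dN\Big)\circ\tau=\int_{t+s}^{t'+s}O\zeta\,dN\ \text{ a.s.},\qquad b(t,x,u)\circ\tau=b(t+s,x+x',u),\\
\Sigma(t,x,u)\circ\tau=\Sigma(t+s,x+x',u)\,O,\qquad f(t,x,u,y,\zeta)\circ\tau=f(t+s,x+x',u,y,O\zeta).
\end{gather*}
\end{assumption}

The choice $O_{x'}=I$ describes a noise common to all locations, as in \cite{LM}. Taking $\mathsf H=L^2(\R^n)$ and $E=\R^n$, with translations, describes a medium generated by space-time white noise and a space-time Poisson process. If the coefficients are $\cA$-measurable and $\sigma=g=0$, we are in the classical setting of \cite{CSW,Lin}.

For $0<\eps\le1$, let $N^\eps_t=\eps N_{t/\eps^2}$, with filtration $(\cG_{t/\eps^2})$ and conditional expectations $\E^\eps_t$. Consider
\begin{equation}\label{eq:scaled}
\begin{cases}
dX_s=b(s/\eps^2,X_s/\eps,u_s)\,ds+\Sigma(s/\eps^2,X_{s-}/\eps,u_s)\,dN^\eps_s,\\
-dY_s=f(s/\eps^2,X_s/\eps,u_s,Y_s,\zeta_s)\,ds-\zeta_s\,dN^\eps_s .
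\end{cases}
\end{equation}
This is a system of the form \eqref{eq:system} with jumps $\eps g$ and L\'evy measure $\eps^{-2}\nu$. It satisfies Assumption~\ref{as:main} with the same $\delta$ and $\Lambda$, and with Lipschitz constant $L/\eps$. Let $P^\eps_{t,s}$ be its value operators, and put $V^\eps(t)=P^\eps_{t,T}h$.

Since values are defined only up to null sets, we adopt the following convention. The symbol $o(1)$ stands for $r_{\lfloor1/\eps\rfloor}$, where $(r_j)$ is a uniformly bounded sequence of random variables decreasing to zero a.s. The sequence may depend on fixed parameters, but not on the initial time, the initial state or the controls. By Doob's inequality, $\sup_t\E_t[o(1)]$ is again $o(1)$.

\begin{theorem}\label{thm:hom}
Let Assumptions~\ref{as:main} and~\ref{as:erg} hold. There is a deterministic Lipschitz function $\bar F(A,p,y)$ of a symmetric matrix $A$, $p\in\R^n$ and $y\in\R$, with
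\begin{equation}\label{eq:ell}
\frac\delta2\tr A'\le\bar F(A+A',p,y)-\bar F(A,p,y)\le\frac\Lambda2\tr A'\qquad\text{for }A'\ge0,
\end{equation}
and with the following property. Let $T>0$, and let $h$ be deterministic, bounded and uniformly continuous. Then, for every $R>0$,
\[
\sup_{|x|\le R}|V^\eps(t,x)-\bar V(t,x)|\le o(1)\quad\text{a.s.},\qquad0\le t\le T,\quad0<\eps\le1,
\]
where $\bar V$ is the unique bounded viscosity solution of
\begin{equation}\label{eq:eff}
-\partial_t\bar V=\bar F(D^2\bar V,D\bar V,\bar V),\qquad\bar V(T)=h .
\end{equation}
If $U_2$ is a single point, then $\bar F$ is concave in $A$.
\end{theorem}

\subsection{The Environment Seen from the State}

For a function $\chi$ on $\Omega^0$, write $\chi(t,x)=\chi\circ\tau_{t,x}$ and $\chi^\eps(t,x)=\chi(t/\eps^2,x/\eps)$. The next lemma says that no control can keep the state in a rare part of the environment, or away from a part of positive probability.

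\begin{lemma}\label{lem:env}
There are increasing functions $\varpi_\pm$ on $[0,1]$, depending only on $n,\delta,\Lambda$, with $\varpi_+(0+)=0$ and $\varpi_->0$ on $(0,1]$, such that the following holds. Let $\chi:\Omega^0\to[0,1]$ be measurable, $0<\Delta\le1$ and $R_0>0$. If $X$ is admissible for $N^\eps$ and starts from $(t,x)$ with $|t|+|x|\le R_0$, then
\[
\varpi_-(\E\chi)-o(1)\le\frac1\Delta\,\E^\eps_t\int_t^{t+\Delta}\chi^\eps(s,X_s)\,ds\le\varpi_+(\E\chi)+o(1).
\]
The terms $o(1)$ do not depend on $X$.
\end{lemma}

\begin{proof}
For a bounded Borel set $S\subset\R^n$, put
\[
I^\eps_S(t,x)=\int_0^1\!\!\int_S\chi^\eps\big(t+\Delta s,\,x+\sqrt\Delta\,x'\big)\,dx'\,ds .
\]
By the multiparameter ergodic theorem \cite{Zygmund}, the averages of $\chi(\cdot,\cdot)$ over rectangles with a vertex at the origin tend to $\E\chi$ a.s.\ as all sides tend to infinity. Hence, a.s., $\chi^\eps\to\E\chi$ weakly-$*$ in $L^\infty(\R^{1+n})$. This convergence is uniform on compact subsets of $L^1$, so $|I^\eps_S(t,x)-|S|\,\E\chi|\le o(1)$ for $|t|+|x|\le R_0$. The same bound then holds for $\E^\eps_tI^\eps_S(t,x)$.

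Let $\mathcal I$ be the average in the statement, and $\rho$ the conditional density of $(X_{t+\Delta\cdot}-x)/\sqrt\Delta$. Since $\chi^\eps$ is $\cF$-measurable, $\mathcal I$ is the conditional expectation of the integral of the rescaled $\chi^\eps$ against $\rho$. H\"older's inequality, \eqref{eq:upper} and Chebyshev's inequality give, for $S=\{|x'|\le R\}$,
\[
\mathcal I\le C\big(\E^\eps_tI^\eps_S\big)^{1/(n+1)}+CR^{-2}\le C(R^n\E\chi)^{1/(n+1)}+CR^{-2}+o(1).
\]
By \eqref{eq:lower}, for $0<\eta<1$,
\[
\mathcal I\ge\eta\big(\E^\eps_tI^\eps_{\mathsf D}-C(\log(1/\eta))^{-\gamma}\big)\ge\eta\big(\E\chi-C(\log(1/\eta))^{-\gamma}\big)-o(1).
\]
Choosing $R$ and $\eta$ in terms of $a=\E\chi>0$ gives the claim with $\varpi_+(a)=Ca^\gamma$ and $\varpi_-(a)=\frac a2\exp(-(2C/a)^{1/\gamma})$. If $\E\chi=0$, then $\mathcal I=0$, and we set $\varpi_\pm(0)=0$.
\end{proof}

\subsection{The Cell Problem}

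Fix $Q=(A,p,y)$ and define the running cost
\[
\ell(t,x,u)=\tfrac12\tr(A\Sigma\Sigma^\top)+p\cdot b+f(t,x,u,y,\Sigma^\top p).
\]
It is stationary and Lipschitz in $x$, and $|\ell|\le\Gamma$ for some $\Gamma=\Gamma(Q)>0$. For $\eps\in[0,1]$ and $\kappa\ge0$, let $v^{\eps,\kappa}(t,s,x)$ be the value of the game with
\begin{equation}\label{eq:cell}
dX_r=\eps b(r,X_r,u_r)\,dr+\Sigma(r,X_{r-},u_r)\,dN_r,\quad X_t=x,\qquad
J=\E_t\int_t^se^{-\kappa(r-t)}\ell(r,X_r,u_r)\,dr .
\end{equation}
Its generator is $\ell-\kappa Y$, so Proposition~\ref{prop:dpp} applies. For $\lambda>0$, put
\[
v_\lambda(t,x)=\lim_{s\to\infty}v^{0,\lambda}(t,s,x),\qquad F_\lambda=\lambda v_\lambda(0,0).
\]
The error in this limit is at most $\Gamma e^{-\lambda(s-t)}/\lambda$. Hence $|v_\lambda|\le\Gamma/\lambda$, the fields $v_\lambda(t)\in\cC_t$ have a modulus independent of $t$, and $v_\lambda$ satisfies the DPP.

The shift $\tau_{t,x}$ carries the game started from $(0,0)$ to the game started from $(t,x)$. Thus $\lambda v_\lambda(t,x)=F_\lambda(t,x)$ a.s., for each $(t,x)$. By Fubini's theorem and the absolute continuity in Theorem~\ref{thm:density}, every admissible $X$ satisfies
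\begin{equation}\label{eq:subst}
\lambda v_\lambda(r,X_r)=F_\lambda(r,X_r)\quad\text{a.s., for a.e.\ }r .
\end{equation}

\begin{lemma}\label{lem:twoscale}
For $\lambda,\eta>0$ there is $\eps_0>0$ with the following property. For $0\le\eps\le\eps_0$, $0\le\kappa\le\lambda$, $t<s$ and $x\in\R^n$, there are controlled trajectories $X^\pm$ of \eqref{eq:cell} such that
\[
\pm\Big(v^{\eps,\kappa}(t,s,x)-\E_t\int_t^se^{-\kappa(r-t)}F_\lambda(r,X^\pm_r)\,dr\Big)\le\eta\int_t^se^{-\kappa(r-t)}dr+\frac{3\Gamma}\lambda .
\]
\end{lemma}

\begin{proof}
Put $w(r)=v^{\eps,\kappa}(r,s,\cdot)-v_\lambda(r)$. Let $[r,r+\Delta]\subset[t,s]$ with $\Delta\le\min(1,1/\lambda)$, and let $\xi\in L^2(\cG_r)$. By the DPP, $w(r,\xi)$ is the difference of the values of two games on $[r,r+\Delta]$. For a common control, denote their payoffs by $J,J'$ and their states by $X,X^0$. Gronwall's lemma gives $\E_r\sup|X-X^0|^2\le C\eps^2$.

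Replacing $X^0$ by $X$ in $J'$ costs at most a deterministic quantity $e_1(\eps)$ with $e_1(\eps)\to0$ as $\eps\to0$, because $\ell$ is Lipschitz and $v_\lambda$ is uniformly continuous. After this replacement, the running costs differ by at most $\Gamma\lambda\Delta^2$. The terminal costs differ by
\[
e^{-\kappa\Delta}w(r+\Delta,X_{r+\Delta})+(e^{-\kappa\Delta}-e^{-\lambda\Delta})\,v_\lambda(r+\Delta,X_{r+\Delta}).
\]
We have $e^{-\kappa\Delta}-e^{-\lambda\Delta}=(\lambda-\kappa)\Delta+O(\lambda^2\Delta^2)$. By Proposition~\ref{prop:dpp}(iv), $\E_rv_\lambda(r',X_{r'})-v_\lambda(r,\xi)$ tends to zero with $\Delta$, uniformly in $r'\in[r,r+\Delta]$, $r$, $\xi$, $\eps$ and the control. With \eqref{eq:subst}, we conclude that
\[
\Big|J-J'-\E_r\Big[e^{-\kappa\Delta}w(r+\Delta,X_{r+\Delta})+\Big(1-\frac\kappa\lambda\Big)\int_r^{r+\Delta}e^{-\kappa(r'-r)}F_\lambda(r',X_{r'})\,dr'\Big]\Big|
\le\Delta e_2(\Delta)+e_1(\eps).
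\]
Here $e_2(0+)=0$, and the functions $e_1,e_2$ do not depend on $\kappa$, $r$, $s$, $\xi$ or the control.

Choose first $\Delta_0\le\min(1,1/\lambda)$ and then $\eps_0$ so that the right side is at most $\frac\eta2\int_0^\Delta e^{-\kappa r}dr$ whenever $\Delta\in[\Delta_0/2,\Delta_0]$ and $\eps\le\eps_0$. If $s-t<\Delta_0$, the lemma is trivial. Otherwise partition $[t,s]$ into intervals with lengths in $[\Delta_0/2,\Delta_0]$. On each interval in turn, choose a control by Proposition~\ref{prop:dpp}(iii), with error $\frac\eta2\int_0^\Delta e^{-\kappa r}dr$, starting from the current state. Discount and sum the resulting inequalities. Three terms remain: $v_\lambda(t,x)$, the terminal term $w(s)=-v_\lambda(s)$, and the integral with the factor $\kappa/\lambda$. Each is bounded by $\Gamma/\lambda$.
\end{proof}

\begin{proposition}\label{prop:cell}
As $\lambda\downarrow0$, $F_\lambda$ converges in $L^1$ to a constant $\bar F(Q)$. The function $\bar F$ is Lipschitz and satisfies \eqref{eq:ell}. It is concave in $A$ if $U_2$ is a single point.
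\end{proposition}

\begin{proof}
Define
\[
\bar F=\sup\{c\in\R:\ \PP(F_\lambda<c)\to0\text{ as }\lambda\downarrow0\}\in[-\Gamma,\Gamma],
\qquad a^\pm_\lambda=\frac{\E(F_\lambda-\bar F)^\pm}{2\Gamma}.
\]
Then $a^-_\lambda\to0$, and we must show that $a^+_\lambda\to0$.

Fix $\lambda$ and put $c_\lambda=2\Gamma\big(\varpi_-(a^+_\lambda)-\varpi_+(a^-_\lambda)\big)$. Trajectories of \eqref{eq:cell} without drift are admissible at every scale. Apply Lemma~\ref{lem:env} to $(F_\lambda-\bar F)^\pm/(2\Gamma)$, with $\Delta=1$ and scale parameter $S^{-1/2}$. Every such trajectory starting from $(0,0)$ satisfies
\[
\E_0\int_0^SF_\lambda(r,X_r)\,dr\ge S(\bar F+c_\lambda-e_S),\qquad S>0,
\]
where $e_S$ is bounded, does not depend on $X$, and decreases to zero a.s.\ as $S\to\infty$. Integrating against $\kappa^2e^{-\kappa S}dS$ gives
\[
\kappa\,\E_0\int_0^\infty e^{-\kappa r}F_\lambda(r,X_r)\,dr\ge\bar F+c_\lambda-\kappa^2\int_0^\infty Se^{-\kappa S}e_S\,dS .
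\]
Now use Lemma~\ref{lem:twoscale} with $\eps=0$ and $0<\kappa\le\lambda$. Extend $X^-$ beyond $s$ by any control, and let $s\to\infty$ and $\eta\to0$. As the last bound does not depend on $X$, we obtain
\[
F_\kappa\ge\bar F+c_\lambda-\frac{3\Gamma\kappa}\lambda-\kappa^2\int_0^\infty Se^{-\kappa S}e_S\,dS\quad\text{a.s.}
\]
The last two terms tend to zero a.s.\ as $\kappa\downarrow0$. The definition of $\bar F$ therefore forces $c_\lambda\le0$, that is,
\[
\varpi_-(a^+_\lambda)\le\varpi_+(a^-_\lambda)\qquad\text{for every }\lambda>0 .
\]
The right side tends to zero with $\lambda$, and hence $a^+_\lambda\to0$.

Finally, $F_\lambda$ is monotone in $\ell$ and increases by $c$ when a constant $c$ is added to $\ell$. The cost $\ell$ is uniformly Lipschitz in $Q$, and $\delta I\le\Sigma\Sigma^\top\le\Lambda I$. This gives the Lipschitz property and \eqref{eq:ell}. For one player, the value is an infimum of functions that are affine in $A$.
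\end{proof}

\subsection{Convergence of the Value Functions}

\begin{lemma}\label{lem:cons}
Let $\varphi\in C^3_b(\R^{1+n})$ be deterministic, let $(t_0,x_0)\in\R^{1+n}$, and put $Q=(D^2\varphi,D\varphi,\varphi)(t_0,x_0)$. There is $C$ such that, for each fixed $\Delta\in(0,1]$,
\[
\big|P^\eps_{t,t+\Delta}[\varphi(t+\Delta,\cdot)](x)-\varphi(t,x)-\Delta\big(\partial_t\varphi(t_0,x_0)+\bar F(Q)\big)\big|\le C\Delta^{3/2}+o(1)
\]
on $\mathcal O_\Delta=\{(t,x):|t-t_0|<\Delta,\ |x-x_0|<\sqrt\Delta\}$.
\end{lemma}

\begin{proof}
The left side is bounded, so it suffices to consider small $\eps$. Write $Q=(A,p,y)$.

\textbf{Step 1: Reduction to the cost $\ell$.}
For $R\ge1$, define $\chi_R:\Omega^0\to[0,1]$ by
\[
\Lambda\chi_R^2=\sup_{u\in U}\int_E|g(0,e,0,u)|^2\min\big(1,|g(0,e,0,u)|/R\big)\,\nu(de).
\]
By Dini's theorem, $\chi_R\downarrow0$ as $R\to\infty$. Fix a control, and let $X$ solve \eqref{eq:scaled} from $(t,x)\in\mathcal O_\Delta$. It\^o's formula for $Y'_s=\varphi(s,X_s)$ gives $dY'_s=\alpha_s\,ds+\zeta'_s\,dN^\eps_s$, where
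\begin{align*}
\alpha&=\partial_t\varphi+b\cdot D\varphi+\tfrac12\tr\big((\sigma\sigma^\top+\theta\theta^\top)D^2\varphi\big)
+\eps^{-2}\!\int_E\big[\varphi(s,X+\eps g)-\varphi-\eps g\cdot D\varphi\big]\nu(de),\\
\zeta'&=\big(\sigma^\top D\varphi,\ \theta^\top D\varphi,\ \eps^{-1}(\varphi(s,X+\eps g)-\varphi)\big).
\end{align*}
Both are bounded uniformly in $\eps$. For $\eps\le1/R$, Taylor's formula shows that, for a.e.\ $s$,
\begin{multline*}
\big|\alpha_s-\partial_t\varphi(t_0,x_0)-p\cdot b-\tfrac12\tr(A\Sigma\Sigma^\top)\big|+|\zeta'_s-\Sigma^\top p|+|Y'_s-y|\\
\le C\big(|s-t_0|+|X_s-x_0|+\chi^\eps_R(s,X_s)\big).
\end{multline*}

Let $(Y,\zeta)$ solve the backward equation in \eqref{eq:scaled} with $Y_{t+\Delta}=Y'_{t+\Delta}$. The right side of \eqref{eq:stab} is at most $C\Delta^2$, and therefore $\E^\eps_t\int_t^{t+\Delta}(|Y-Y'|+|\zeta-\zeta'|)\,ds\le C\Delta^{3/2}$. Since $Y_t-\varphi(t,x)=\E^\eps_t\int_t^{t+\Delta}(\alpha+f)\,ds$, we get
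\begin{multline*}
\Big|Y_t-\varphi(t,x)-\Delta\partial_t\varphi(t_0,x_0)-\E^\eps_t\int_t^{t+\Delta}\ell(s/\eps^2,X_s/\eps,u_s)\,ds\Big|\\
\le C\Delta^{3/2}+C\,\E^\eps_t\int_t^{t+\Delta}\chi^\eps_R(s,X_s)\,ds .
\end{multline*}
Fix $R$ with $\varpi_+(\E\chi_R)\le\sqrt\Delta$. By Lemma~\ref{lem:env}, the right side is at most $C\Delta^{3/2}+o(1)$, uniformly in the control. This bound therefore passes to the values of the games.

\textbf{Step 2: The value of the reduced game.}
The process $X_{\eps^2\cdot}/\eps$ solves \eqref{eq:cell}. Hence the game with payoff $\E^\eps_t\int_t^{t+\Delta}\ell\,ds$ has value $\eps^2v^{\eps,0}(t/\eps^2,(t+\Delta)/\eps^2,x/\eps)$. Apply Lemma~\ref{lem:twoscale} with $\kappa=0$, and then Lemma~\ref{lem:env} with $\chi=|F_\lambda-\bar F(Q)|/(2\Gamma)$. For $\eps\le\eps_0(\lambda,\eta)$, this value differs from $\Delta\bar F(Q)$ by at most
\[
\eta\Delta+\frac{3\Gamma\eps^2}\lambda+2\Gamma\Delta\,\varpi_+(\E\chi)+o(1).
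\]
Take $\eta=\sqrt\Delta$, and use Proposition~\ref{prop:cell} to fix $\lambda$ with $\varpi_+(\E\chi)\le\sqrt\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
The properties of $\bar F$ were proved in Proposition~\ref{prop:cell}. We work on $(-1,T]\times\R^n$, where the $V^\eps$ are uniformly bounded.

\textbf{Step 1: Deterministic relaxed limits.}
Let $V^*(t,x)$ be the infimum of the constants $c$ such that $V^\eps\le c+o(1)$ on some relative neighborhood of $(t,x)$. Define $V_*$ symmetrically. These functions are deterministic and bounded, $V^*$ is upper semicontinuous, $V_*$ is lower semicontinuous, and $V_*\le V^*$. If $\psi$ is deterministic and continuous and $\mathcal K$ is compact, then
\begin{equation}\label{eq:compact}
V^*\le\psi\ \text{ on }\mathcal K\qquad\Longrightarrow\qquad V^\eps\le\psi+o(1)\ \text{ on }\mathcal K .
\end{equation}
Indeed, a finite cover gives $V^\eps\le\psi+1/i+r^i_{\lfloor1/\eps\rfloor}$ for each $i\ge1$, and $r_j=\inf_i(1/i+r^i_j)$ decreases to zero. The symmetric statement holds for $V_*$. By Proposition~\ref{prop:dpp}(iv), $V^\eps(t,x)\to h(x)$ as $t\uparrow T$, uniformly in $\eps$, $x$ and $\omega$. Thus $V^*$ and $V_*$ attain the terminal value $h$ uniformly.

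\textbf{Step 2: The viscosity inequalities.}
Let $\varphi\in C^3_b$ satisfy $V^*\le\varphi$ everywhere, with equality at $(t_0,x_0)$, where $t_0<T$. Such test functions suffice because $V^*$ is bounded. Fix a small $\Delta$ and put $R=\Delta^{-3/2}$. For $(t,x)\in\mathcal O_\Delta$, by \eqref{eq:compact} and continuity in space, $(V^\eps-\varphi)^+(t+\Delta,\cdot)$ is at most $o(1)$ on the ball of radius $R$ about $x_0$. It is bounded elsewhere. Chebyshev's inequality then gives, for every control,
\[
\E^\eps_t\big[(V^\eps-\varphi)^+(t+\Delta,X_{t+\Delta})^2\big]\le CR^{-2}+o(1).
\]
The DPP, comparison, \eqref{eq:stab} and Lemma~\ref{lem:cons} now yield, on $\mathcal O_\Delta$,
\begin{align*}
V^\eps(t,x)&\le P^\eps_{t,t+\Delta}[\varphi(t+\Delta,\cdot)](x)+C\Delta^{3/2}+o(1)\\
&\le\varphi(t,x)+\Delta\big(\partial_t\varphi+\bar F(D^2\varphi,D\varphi,\varphi)\big)(t_0,x_0)+C\Delta^{3/2}+o(1).
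\end{align*}
Since $V^*(t_0,x_0)=\varphi(t_0,x_0)$, the definition of $V^*$ implies
\[
\big(\partial_t\varphi+\bar F(D^2\varphi,D\varphi,\varphi)\big)(t_0,x_0)\ge-C\sqrt\Delta .
\]
Letting $\Delta\to0$ shows that $V^*$ is a viscosity subsolution of \eqref{eq:eff}. In the same way, $V_*$ is a supersolution.

\textbf{Conclusion.}
The operator $\bar F$ is Lipschitz, elliptic and independent of $(t,x)$. For such operators, a bounded subsolution lies below a bounded supersolution with the same uniformly continuous terminal value \cite{GGIS}. Hence $V^*=V_*$, and this function is the unique bounded viscosity solution $\bar V$. Apply \eqref{eq:compact} and its counterpart with $\psi=\bar V$.
\end{proof}

\begin{remark}[The effective operator depends on the information]\label{rem:info}
Take $n=d=1$, $b=\sigma=g=0$, and one player with $U_1=[1,2]$. Let $\cA$ be generated by independent uniform phases $t_*\in\R/3\mathbb Z$ and $x_*\in\R/2\pi\mathbb Z$. Starting from $t_*$, divide time into periods of three unit intervals. Let $\varsigma_j$ be the sign of the increment of a scalar $W$ over the second interval of period $j$. Set $\theta=u$ on the first interval of each period and $\theta=1$ on the other two. Set $f=\varsigma_j\cos(x+x_*)$ on the third interval and $f=0$ on the other two. Assumptions~\ref{as:main} and~\ref{as:erg} hold.

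For any control, $\varsigma_j$ is independent of $x_*$ and of the path of the state during period $j$. Hence $\bar F(0,0,0)=0$. Now include $W$ in $\cA$. This gives the classical homogenization problem with the same coefficients. With $X$ the state at the start of period $j$, choose $u=1$ if $\varsigma_j\cos(X+x_*)<0$, and $u=2$ otherwise. The expected cost of that period is
\[
-\tfrac12\big(e^{-1/2}-e^{-2}\big)\,\E|\cos(X+x_*)|\int_1^2e^{-s/2}ds .
\]
This is bounded away from zero, because $X$ has just received an independent standard Gaussian increment. The classical effective operator is therefore strictly negative at $(0,0,0)$, and differs from $\bar F$.
\end{remark}

\appendix
\section{Proof of the Dynamic Programming Principle}

\begin{proof}[Proof of Proposition~\ref{prop:dpp}]
The two uniform bounds in (i) hold for every payoff by comparison, and so they hold for the values. Lipschitz fields are uniformly dense in $\cC_s$, by inf-convolution. For (i) and (ii) we may thus assume that $\Phi$ is Lipschitz. Gronwall's lemma and \eqref{eq:stab} then give
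\begin{equation}\label{eq:Jlip}
|J(t,\xi;u)-J(t,\xi';u)|\le C(1+\Lip\Phi)|\xi-\xi'| .
\end{equation}

By uniqueness, payoffs are local: if the initial states and the controls agree on a set of $\cG_t$, so do the payoffs. Strategies are local in the same sense, as one sees by using a stopping time with values $t$ and $s$. Controls and strategies can therefore be pasted along countable $\cG_t$-partitions. Consequently, each essential extremum in \eqref{eq:value} is attained up to any constant $\eta>0$.

\textbf{Part (i).} Estimate \eqref{eq:Jlip} provides a Lipschitz version of $P_{t,s}\Phi$. Locality identifies $P_{t,s}\Phi(\xi)$ with the value from $\xi$ when $\xi$ takes countably many values, and \eqref{eq:Jlip} extends this to all $\xi$.

For adaptedness we use the argument of \cite{BL}. Let $\mathsf T$ translate $B$ by a Cameron--Martin path whose derivative is supported in $(-\infty,t]$. This map preserves null sets, the filtration, the coefficients, and the increments of $N$ after $t$. Hence $J(t,x;u)\circ\mathsf T=J(t,x;u\circ\mathsf T)$. It also induces bijections of the controls and of the strategies, so $P_{t,s}\Phi(x)\circ\mathsf T=P_{t,s}\Phi(x)$ a.s. A $\cG_t$-measurable variable that is invariant under all these translations does not depend on $B$, by the ergodicity of Wiener measure under Cameron--Martin translations. It is therefore $\cF_t$-measurable.

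\textbf{Part (ii).} Put $\Psi=P_{r,s}\Phi$. Partition $\R^n$ into countably many Borel cells of diameter at most $\eta$, and select an $\eta$-optimal strategy on $[r,s]$ for one point of each cell. On $[t,r]$, follow an $\eta$-optimal strategy for $P_{t,r}\Psi(x)$. Then switch to the strategy of the cell containing $X_r$. The flow property, comparison and \eqref{eq:Jlip} give $P_{t,s}\Phi\le P_{t,r}\Psi+C\eta$.

Conversely, a strategy $\beta$ on $[t,s]$ restricts to a strategy on $[t,r]$. Choose $u_2$ on $[t,r]$ such that $G_{t,r}[\Psi(X_r)]\ge P_{t,r}\Psi(x)-\eta$. With this first part fixed, $\beta$ defines a strategy on $[r,s]$. Continue $u_2$ so that the payoff from $(r,X_r)$ is at least $\Psi(X_r)-\eta$. The total payoff is at least $P_{t,r}\Psi(x)-C\eta$, which gives the reverse inequality.

\textbf{Part (iii).} By monotonicity of the essential extrema, $v-v'$ lies between $\essinf_u(J-J')$ and $\esssup_u(J-J')$. Both bounds are attained up to $\eta$, by pasting.

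\textbf{Part (iv).} For every admissible $X'$ with $X'_t=X_t$, Jensen's inequality gives $\E_t|\Phi(X'_s)-\Phi(X_t)|\le\varpi(C\sqrt{s-t})$. Apply this to $X$ and to each controlled trajectory, and use \eqref{eq:short}.
\end{proof}

\end{document}
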